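# Initial points for OEM with nonconvex penalties: two sharp thresholds for Gaussian designs with $p\le n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orthogonalising EM (OEM) algorithm is known to find the oracle solution of SCAD and MCP regression from a consistent initial estimator. We determine when this requirement can be dropped. We assume a Gaussian design with $p\le n$ and well-conditioned population covariance, errors with finite variance, a sparse bounded signal, and a penalty level $\lambda_n/n$ between the noise and signal levels. Put $\nu=n-p+1$. The following statements hold with probability tending to one. If $\nu\lambda_n^4/n^3\to\infty$, OEM reaches the oracle estimator from every initial point. If this ratio tends to zero, there are attracting local solutions that select almost all variables, and the logarithm of their number is of order $n^2/\lambda_n^2$. If $\nu\lambda_n^6/n^4\to\infty$, OEM reaches the oracle estimator from every point whose objective value is at most that of ordinary least squares. If this second ratio tends to zero, some such points lead to a wrong solution. For $p=n$, the two thresholds for $\lambda_n$ are $n^{3/4}$ and $n^{2/3}$.

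**Keywords:** EM algorithm; local minima; penalised regression; random matrices; variable selection

## 1. Introduction

Suppose that we observe
$$y=X\beta+\varepsilon, \tag{1}$$
with an $n\times p$ design $X$ and a sparse vector $\beta$. We study local solutions of
$$\min_\theta L(\theta),\qquad L(\theta)=\frac1n\|y-X\theta\|^2+2\sum_{j=1}^pP(|\theta_j|), \tag{2}$$
where $\|\cdot\|$ is the Euclidean norm. The penalty is the SCAD of Fan and Li (2001) or the MCP of Zhang (2010). They are given by $P(0)=0$ and, respectively,
$$P'(t)=\min\Big\{b,\frac{(ab-t)_+}{a-1}\Big\}\quad(a>2),\qquad P'(t)=(b-t/a)_+\quad(a>1).$$
We fix $a$ and write $b=\lambda_n/n$. The target is the oracle estimator $\hat\beta^*$, the least squares fit on the true support.

Xiong, Dai and Qian (2017) showed that OEM converges to $\hat\beta^*$ from a sufficiently accurate initial estimator. For $n>p$ they start from the ordinary least squares (OLS) estimator $\hat\beta$. With bounded coefficients and $r$ error moments, their conditions then require $p=o(n^{r/(r+2)})$. They motivate the care taken over the initial point by counting numerically the local solutions for Gaussian designs with $n>p$ and $\beta=0$. They also recall the view of Meng (2008) that iterating a monotone algorithm should improve the estimate. This leads to two questions. When does the initial point matter in such designs? How far can monotone descent from OLS be trusted once OLS is inconsistent?

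Earlier work does not answer these questions when $p$ is close to $n$. Kim, Choi and Oh (2008) identified the global minimiser for well-conditioned designs. Kim and Kwon (2012), the closest predecessor, gave sufficient eigenvalue conditions for a unique local minimiser. Zhang and Zhang (2012) proved uniqueness among sparse local solutions, and Loh and Wainwright (2017) proved it within an $\ell_1$ ball under restricted strong convexity. Lasso initialisation and path following avoid dense solutions altogether (Fan, Xue, & Zou, 2014; Wang, Liu, & Zhang, 2014). For $p>n$ and fixed tuning, Sakata and Xu (2018) located a transition in the SCAD landscape by the replica method.

We answer both questions for Gaussian designs with $p\le n$, under the conditions of Section 3. The answers depend on $\nu=n-p+1$. The threshold for OEM to succeed from every initial point is $\lambda_n\asymp n^{3/4}\nu^{-1/4}$. The threshold for it to succeed from every point with objective value at most $L(\hat\beta)$ is $\lambda_n\asymp n^{2/3}\nu^{-1/6}$. Both lower bounds come from one construction of dense local solutions.

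Section 2 recalls the algorithm. Section 3 gives the first threshold and counts the local solutions. Section 4 treats the OLS initial point, and Section 5 lists what remains open. The Appendix contains the proofs.

## 2. The OEM algorithm

OEM (Xiong, Dai, Huling, & Qian, 2016) appends rows to $X$ so that its Gram matrix becomes $nd_nI_p$, and treats the new responses as missing. We allow any $d_n\ge\max\{1,\lambda_{\max}(X'X/n)\}$. With $s(\theta)=X'(y-X\theta)/n$, the iteration is
$$\theta^{(k+1)}=\arg\min_\theta\Big\{d_n\big\|\theta-\theta^{(k)}-s(\theta^{(k)})/d_n\big\|^2+2\sum_jP(|\theta_j|)\Big\}. \tag{3}$$
This is also a thresholding iteration in the sense of She (2009). The function $P(|t|)+\rho_0t^2/2$ is convex for some $\rho_0<1$. Hence the fixed points of (3) are exactly the stationary points of $L$:
$$s_j(\theta)=\operatorname{sign}(\theta_j)P'(|\theta_j|)\ \text{ if }\theta_j\ne0,\qquad |s_j(\theta)|\le b\ \text{ if }\theta_j=0. \tag{4}$$
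Majorisation gives
$$L(\theta^{(k+1)})+(d_n-\rho_0)\|\theta^{(k+1)}-\theta^{(k)}\|^2\le L(\theta^{(k)}). \tag{5}$$
Suppose that $X$ has full column rank. Then the iterates are bounded, and each limit point is a fixed point with objective value at most $L(\theta^{(0)})$. If there is only one such fixed point, OEM converges to it.

**Definition 2.1:** A fixed point $\theta$ is a *stable solution* if $|\theta_j|>ab$ on its support and $|s_j(\theta)|<b$ off its support.

A stable solution is a strict local minimiser of $L$, and it attracts all nearby initial points. Indeed, one step of (3) recovers its support, after which the iteration is an affine contraction.

## 3. Main results

Write $X=(X_1\ X_2)$, where $X_1$ holds the $p_1$ relevant columns. Let $\beta_{\min}$ be the smallest absolute value of a nonzero coefficient, with $\beta_{\min}=\infty$ if $\beta=0$. The quantities $p$, $p_1$ and $\beta$ may vary with $n$. We abbreviate "with probability tending to one" to w.h.p.

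**Assumption 3.1:** We have $p\le n$. The rows of $X$ are i.i.d. $N(0,U)$, where $U$ has unit diagonal and eigenvalues bounded away from $0$ and $\infty$. The errors are independent of $X$ and are i.i.d. from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$.

**Assumption 3.2:** As $n\to\infty$, $\|\beta\|=O(1)$, $b\to0$, $b/\beta_{\min}\to0$ and $nb^2/(p_1+\log n)\to\infty$.

The columns are thus standardised in expectation. For a fixed signal, Assumption 3.2 reduces to $\sqrt{n\log n}\ll\lambda_n\ll n$.

**Theorem 3.1:** *Under Assumptions 3.1 and 3.2, there is a constant $C$ such that the following hold w.h.p.*

*(i) $\hat\beta^*$ is a fixed point. Every other fixed point has at least $n-Cn^2/\lambda_n^2$ coefficients of absolute value at least $ab$.*

*(ii) There are at most $\exp(Cn^2/\lambda_n^2)$ fixed points.*

*(iii) If $\nu\lambda_n^4/n^3\to\infty$, then $\hat\beta^*$ is the only fixed point, and OEM converges to it from every initial point.*

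The condition in (iii) is automatic if $\nu\ge n/\log^2n$. The next theorem shows that its order cannot be improved, and neither can that of the exponent in (ii).

**Theorem 3.2:** *Under Assumptions 3.1 and 3.2, suppose that $\nu\lambda_n^4/n^3\to0$. For every positive sequence $\delta_n\to0$, w.h.p. there are at least $\exp(\delta_nn^2/\lambda_n^2)$ stable solutions, each with $p-o(p)$ nonzero coefficients.*

**Remark 3.1:** The smallest eigenvalue of $X'X/n$ has order $(\nu/n)^2$. The usual eigenvalue argument for uniqueness, recalled in Lemma A.2, would need $\nu\gg n^{3/4}$ if applied to the full design. Theorem 3.1 covers $\nu=1$.

**Remark 3.2:** Uniqueness cannot extend to $p>n$. In that case $X$ almost surely has a null vector with no zero entry. Moving an interpolating fit far along this vector gives a fixed point.

**Remark 3.3:** Informally, the threshold arises as follows. A least squares fit that omits $D$ well-chosen variables can keep all its other coefficients outside $[-ab,ab]$ when $D\ll b^{-2}$. Such a fit must be long in a nearly singular direction of $X$, and a suitable direction exists when $D\gg\sqrt{n\nu}$. The two requirements are compatible when $n\nu b^4=\nu\lambda_n^4/n^3$ is small.

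## 4. Discussion on the OLS initial point

Below the first threshold the initial point matters. OLS nevertheless remains a valid choice over a further range.

**Theorem 4.1:** *Under Assumptions 3.1 and 3.2, suppose that $\nu\lambda_n^6/n^4\to\infty$. Then w.h.p. every fixed point $\theta\ne\hat\beta^*$ has $L(\theta)>L(\hat\beta)$. Consequently, OEM converges to $\hat\beta^*$ from $\hat\beta$, and from every $\theta^{(0)}$ with $L(\theta^{(0)})\le L(\hat\beta)$.*

The same conclusion holds for any monotone algorithm whose limit points are stationary.

**Remark 4.1:** If $\nu$ is bounded, then $\|\hat\beta-\beta\|$ is of order $\sqrt n$, and all but $o_p(p)$ OLS coefficients lie in the flat part of the penalty; see (A2) below. The one-step estimator of Zou and Li (2008) leaves those variables unpenalised, so its residual is orthogonal to their columns. It therefore differs from $\hat\beta^*$ w.h.p. Theorem 4.1 shows that iterating OEM to convergence recovers $\hat\beta^*$ from the same start when $\lambda_n\gg n^{2/3}$.

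**Theorem 4.2:** *Under Assumptions 3.1 and 3.2, suppose that $\nu\lambda_n^6/n^4\to0$. Then w.h.p. there is a stable solution $\theta$ with $p-o(p)$ nonzero coefficients such that*
$$L(\theta)<L(\hat\beta),\qquad \|\theta-\hat\beta\|=o_p(\|\hat\beta-\beta\|).$$

Thus OEM fails from an open set of initial points that improve on OLS and are relatively close to it. Table 1 summarises the square case.

**Table 1.** Behaviour w.h.p. for $p=n$, under Assumptions 3.1 and 3.2.

| Tuning parameter | Wrong stable solutions | Initial points with $L\le L(\hat\beta)$ |
|---|---|---|
| $\lambda_n\gg n^{3/4}$ | none | all lead to $\hat\beta^*$ |
| $n^{2/3}\ll\lambda_n\ll n^{3/4}$ | log-number of order $n^2/\lambda_n^2$ | all lead to $\hat\beta^*$ |
| $\lambda_n\ll n^{2/3}$ | log-number of order $n^2/\lambda_n^2$ | an open set fails |

## 5. Concluding remarks

For the designs considered here, Theorems 3.1 and 3.2 determine, up to the order of $\lambda_n$, when OEM needs no condition on its initial point. Theorems 4.1 and 4.2 do the same for monotone descent from OLS. The lower bounds concern the choice of initial point and do not limit methods with sparse starts.

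Theorem 4.2 does not show that the OEM sequence started exactly at $\hat\beta$ fails. That question remains open. We have also not treated the critical cases, in which the ratios have finite positive limits, or non-Gaussian designs.

## Appendix: Proofs

Throughout, $n$ is large. The positive constants $c$ and $C$ may change from line to line. They depend only on $a$, $\sigma$ and the bounds in the assumptions, while $c_K$ and $C_K$ may also depend on $K$. Both penalties satisfy
$$(b-t/a)_+\le P'(t)\le b\,I(t<ab),\qquad b^2/2\le P_\infty:=P(ab)\le ab^2 .$$
The event $\mathcal E=\{\|X\|_{\rm op}\le C_0\sqrt n,\ \|\varepsilon\|\le C_0\sqrt n\}$ holds w.h.p. for a suitable $C_0$.

Let $\chi_m$ denote the length of a standard normal vector in $\mathbb R^m$. Its density gives
$$\Pr(\chi_m\le t)\le(Ct/\sqrt m)^m,\qquad E\chi_m^m\le(Cm)^{m/2},\qquad Ee^{-t\chi_m}\le(C\sqrt m/t)^m. \tag{A1}$$
For an $n\times k$ standard normal matrix $G$ and a fixed unit vector $z$, we have $z'(G'G)^{-1}z\sim\chi_{n-k+1}^{-2}$. Together with rotational invariance, this shows that
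$$U^{1/2}(\hat\beta-\beta)\ \text{ is spherically symmetric, with length distributed as }\ \|XX^+\varepsilon\|/\chi_\nu . \tag{A2}$$

Let $\tau_1\le\dots\le\tau_p$ be the singular values of $XU^{-1/2}$. Rudelson and Vershynin (2009) proved that
$$\Pr\{\tau_1\le t(\sqrt n-\sqrt{p-1})\}\le(Ct)^\nu+e^{-cn}. \tag{A3}$$
The $k$th smallest singular value of an $n\times n$ standard normal matrix lies in $[ck/\sqrt n,Ck/\sqrt n]$ with probability at least $1-Ce^{-ck}$ (Szarek, 1991; Wei, 2017, Corollary 1.11). By interlacing, if $q\ge\nu$ and $q\to\infty$, then w.h.p.
$$ck/\sqrt n\le\tau_k\le Ck/\sqrt n\qquad\text{for all }q\le k\le p. \tag{A4}$$

**Lemma A.1:** *Let $Y\in\mathbb R^N$ be centred normal, with covariance eigenvalues in $[c,C]$. Let $I_1,\dots,I_N\subset[-K,K]$ be intervals of length $\ell$. With probability at least $1-3e^{-c_K\ell N}$, the number of $i$ with $Y_i\in I_i$ lies between $c_K\ell N$ and $C\ell N$.*

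**Proof:** Write $Y=\sqrt c\,g+\bar Y$, with $g$ standard normal and independent of the normal vector $\bar Y$. Outside an event of probability $e^{-N}$ we have $\|\bar Y\|^2\le CN$, so half of the $\bar Y_i$ are bounded by a constant. Given $\bar Y$, the events $\{Y_i\in I_i\}$ are independent. All have probability at most $C\ell$, and that half have probability at least $c_K\ell$. Apply Chernoff's bounds. ■

The next lemma uses an eigenvalue argument of the kind in Kim and Kwon (2012) and Zhang and Zhang (2012).

**Lemma A.2:** *W.h.p., $\hat\beta^*$ is a fixed point and no other fixed point has at most $5n/8$ nonzero coefficients.*

**Proof:** The unit vectors with at most $3n/4$ nonzero entries have a $t$-net of size at most $2^n(3/t)^{3n/4}$. Each net point $f$ has $\Pr(\|Xf\|\le2C_0t\sqrt n)\le(Ct)^n$. Taking $t$ small and fixed, we get w.h.p. that $\|Xf\|^2\ge cn\|f\|^2$ for all $f$ with at most $3n/4$ nonzero entries.

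Put $s^*=s(\hat\beta^*)$. It vanishes on the true support. Given $(X_1,\varepsilon)$, its other entries are centred normal with variance at most $\|\varepsilon\|^2/n^2$. Hence $\|s^*\|_\infty=o_p(b)$. Also $\|\hat\beta^*-\beta\|=O_p(\sqrt{p_1/n})=o_p(b)$. So $\hat\beta^*$ satisfies (4) w.h.p.

Let $\theta$ be a fixed point with at most $5n/8$ nonzero entries, and put $f=\theta-\hat\beta^*$. Since $p_1=o(n)$,
$$c\|f\|^2\le\|Xf\|^2/n=\sum_jf_j\{s_j^*-s_j(\theta)\}.$$
For an irrelevant variable, the summand is nonpositive if $|\theta_j|\le ab/2$, and is otherwise at most $2\|s^*\|_\infty f_j^2/(ab)$. For a relevant variable, it is zero if $|\theta_j|\ge ab$. Otherwise $|f_j|\ge\beta_{\min}/2$, and the summand is at most $2bf_j^2/\beta_{\min}$. The sum is thus at most $o_p(1)\|f\|^2$, uniformly in $\theta$, and $f=0$. ■

We treat the dense fixed points by a first-moment count, a standard device for random landscapes (Auffinger, Ben Arous, & Černý, 2013). Here the count must be truncated according to the smallest singular value $\sigma_{\min}(X)$.

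The *pattern* $\pi$ of $\theta$ records the set $B=\{j:|\theta_j|\ge ab\}$. For each $j\in T=B^c$, it also records which of the five sets $\{0\}$, $\pm(0,b]$, $\pm(b,ab)$ contains $\theta_j$. Put
$$W=\{j\in T:\theta_j\neq0\},\qquad m=n-|B|,\qquad h=1+ab\sqrt{|W|},$$
so that $|W|\le|T|\le m$. Let $\mathcal A_\pi$ be the event that $\mathcal E$ holds and some fixed point has pattern $\pi$.

**Lemma A.3:** *Almost surely, each pattern contains at most one fixed point. Moreover:*

*(i) $\Pr(\mathcal A_\pi)\le(C/h)^m$.*

*(ii) There is a constant $\eta\in(0,1/8)$ such that, if $|B|\ge n/2$ and $|W|\le\eta n$, then for all $t\ge0$,*
$$\Pr\{\mathcal A_\pi,\ \sigma_{\min}(X)\ge t\}\le\Big(\frac{C\sqrt{m+1}}{nb}\Big)^{m+1}\exp\big[-cn\min\{1,(bt/h)^{2/3}\}\big].$$

**Proof:** Write $X_T=X_B\Gamma+\tilde X$, where $\Gamma=U_{BB}^{-1}U_{BT}$ and $\tilde X$ is independent of $X_B$. Let $Q$ project onto the orthogonal complement of the range of $X_B$. Let $\mathcal G$ be the $\sigma$-field generated by $(Q,\varepsilon,\tilde X)$.

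For a fixed point with pattern $\pi$, put $w=\theta_T$ and $r=y-X\theta$. Since $X_B'r=0$,
$$r=Q\tilde\varepsilon,\qquad \theta_B=\mu+X_B^+\tilde\varepsilon, \tag{A5}$$
where $\tilde\varepsilon=\varepsilon+\tilde X(\beta_T-w)$ and $\mu=\beta_B+\Gamma(\beta_T-w)$.

The equations (4) on $W$ form a linear system for $w_W$. Its matrix is $\tilde X_W'Q\tilde X_W/n$ minus a fixed diagonal matrix. Because $|W|\le m=\operatorname{rank}Q$, the determinant is a nonzero polynomial in $\tilde X$. So the system almost surely has a unique solution, and this solution is $\mathcal G$-measurable. We use it and (A5) to define $w$, $\mu$, $\tilde\varepsilon$ and $\theta_B$ on the whole sample space.

(i) On $\mathcal A_\pi$ we have $0\le n\theta's(\theta)=r'Qy-\|r\|^2$. Hence $\|r\|\le\|Qy\|\le C\sqrt n$. Put $w^\circ=ab\operatorname{sign}(w)$, with the signs prescribed by $\pi$. The inequality $P'(t)\ge b-t/a$ gives
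$$\|w-w^\circ\|\le a\|s(\theta)\|\le C\|Qy\|/\sqrt n\le C.$$
Also $Q\tilde Xw=Qy-r$. Therefore $\mathcal A_\pi$ is contained in the $\mathcal G$-measurable event
$$\mathcal E_\pi=\{\|\varepsilon\|\le C\sqrt n,\ \ \|Q\tilde Xw^\circ\|\le C\|Q(\varepsilon+\tilde X\beta_T)\|,\ \ \|\mu\|\le Ch,\ \ \|\tilde\varepsilon\|\le Ch\sqrt n\}.$$

We claim that $\Pr(\mathcal E_\pi)\le(C/h)^m$. We may assume that $h$ exceeds a large constant. Write $\tilde X\beta_T=\alpha\tilde Xw^\circ+\zeta$, where $|\alpha|\le C/h$ and $\zeta$ is independent of $\tilde Xw^\circ$, with i.i.d. normal entries of bounded variance. On $\mathcal E_\pi$ it follows that $\|Q\tilde Xw^\circ\|\le C\|Q(\varepsilon+\zeta)\|$. Given $(Q,\varepsilon,\zeta)$, the left side is $\chi_m$ times a number that is at least $ch$. Since $Q$ is a uniformly distributed projection of rank $m$, (A1) gives
$$\Pr(\mathcal E_\pi)\le E\Big[\Big(\frac{C\|Q(\varepsilon+\zeta)\|}{h\sqrt m}\Big)^m;\ \|\varepsilon\|\le C\sqrt n\Big]\le(C/h)^m.$$

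(ii) Put $k=|B|$. Write $G=X_BU_{BB}^{-1/2}=OM$, where $O$ is an orthonormal basis of the range of $X_B$, chosen as a function of $Q$. The $k\times k$ matrix $M$ is independent of $\mathcal G$. Its law is invariant under left and right orthogonal multiplication, and hence under transposition. Given $\mathcal G$, we can therefore write
$$\theta_B=\mu+\rho\,U_{BB}^{-1/2}\omega,\qquad\rho=\|O'\tilde\varepsilon\|/\xi .$$
Here $\omega$ is uniform on the unit sphere and independent of $(\xi,\sigma_{\min}(M))$. This pair has the law of $([(G'G)^{-1}]_{11}^{-1/2},\sigma_{\min}(G))$.

To describe that law, regress the first column of $G$ on the others. The residual has length $\xi\sim\chi_{m+1}$. The coefficient vector is independent of $\xi$, and its length is a ratio $\chi_{k-1}/\chi_{m+2}$ of independent variables. Moreover, $\sigma_{\min}(G)$ is at most $\xi$ divided by this length. As $\sigma_{\min}(X)\ge t$ implies $\sigma_{\min}(M)\ge ct$, we use the bound
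$$\Pr\{\sigma_{\min}(M)\ge ct\mid\xi\}\le E\Big[\exp\Big\{\frac{\chi_{m+2}^2-(ct/\xi)^2\chi_{k-1}^2}4\Big\}\Bigm|\xi\Big]\le2^{m/2+1}e^{-cn\min\{1,t^2/\xi^2\}}. \tag{A6}$$

Next we bound the probability over $\omega$ that $\min_{i\in B}|\theta_i|\ge ab$. Choose $\eta$ so small that $\|\mu\|\le ab\sqrt k/2$ on $\mathcal E_\pi$. The probability is then zero unless $\rho\ge cb\sqrt n$, which we now assume. At least $3k/4$ indices have $|\mu_i|\le ab$.

Take an independent $\gamma\sim\chi_k/\sqrt k$, so that $Y=\gamma\sqrt k\,U_{BB}^{-1/2}\omega\sim N(0,U_{BB}^{-1})$. The event $1\le\gamma\le3/2$ has probability at least $1/3$. If it occurs, and one of the above indices has $|\mu_i+\rho Y_i/\sqrt k|<ab/2$, then
$$|\theta_i|\le|\gamma\mu_i+\rho Y_i/\sqrt k|<ab .$$
Apply Lemma A.1 with $\ell=ab\sqrt k/\rho$. On $\mathcal E_\pi$ we have $\rho\le Ch\sqrt n/\xi$, and so
$$\Pr\nolimits_\omega\Big(\min_{i\in B}|\theta_i|\ge ab\Big)\le9e^{-cnb\xi/h}. \tag{A7}$$

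For every $\xi>0$,
$$b\xi/h+\min\{1,t^2/\xi^2\}\ge\min\{1,(bt/h)^{2/3}\}.$$
Multiply (A6) and (A7), and spend half of the exponent in (A7) on this inequality. Integrate the other half using (A1). The required probability is at most
$$(C/h)^m\Big(\frac{Ch\sqrt{m+1}}{nb}\Big)^{m+1}\exp\big[-cn\min\{1,(bt/h)^{2/3}\}\big].$$
Finally, $h\le1+\sqrt m\le2^{m+1}$. ■

**Proof of Theorem 3.1:** By Lemma A.3(i), the events $\mathcal A_\pi$ with $|W|>\eta n$ have total probability at most $6^n\{C/(b\sqrt n)\}^{\eta n}\to0$. Lemma A.2 covers the patterns with $|W|\le\eta n$ and $|B|<n/2$.

Among the remaining patterns, at most $\binom nm5^m\le\{Cn/(m+1)\}^{m+1}$ have a given $m$. By Lemma A.3(ii) with $t=0$, their expected number of fixed points on $\mathcal E$ is at most
$$\Big(\frac{C}{b\sqrt{m+1}}\Big)^{m+1}.$$
The sum of these terms over $m+1>4C^2/b^2$ tends to zero, which proves (i). Their sum over all $m$ is at most $\exp(C/b^2)$, and Markov's inequality gives (ii).

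For (iii), we have $n\nu b^4\to\infty$. Choose $\epsilon_n\to0$ with $\epsilon_nn\nu b^4\to\infty$, and put $t=\epsilon_n\nu/\sqrt n$. By (A3), $\sigma_{\min}(X)\ge t$ w.h.p. Only patterns with $m\le C/b^2$ remain, and these have $h\le C$. On $\mathcal E\cap\{\sigma_{\min}(X)\ge t\}$, their expected number of fixed points is at most
$$\exp\Big[b^{-2}\Big(C-c\min\{nb^2,(\epsilon_nn\nu b^4)^{2/3}\}\Big)\Big]\to0.$$
Convergence of OEM follows from (5). ■

**Proof of Theorem 4.1:** If $\nu b^2\to\infty$, Theorem 3.1(i) leaves no fixed point other than $\hat\beta^*$. Passing to subsequences, we may assume that $\nu b^2=O(1)$. Then $p-p_1\ge n/2$. By Theorem 3.1(i), w.h.p. every other fixed point has
$$L(\theta)\ge2P_\infty(n-C/b^2)\ge2pP_\infty-C.$$

By (A2), we can write $\hat\beta-\beta=\rho Y$ with $Y\sim N(0,U^{-1})$ and $\rho=O_p(\nu^{-1/2})$. The hypothesis says that $nb^3\sqrt\nu\to\infty$. Choose $\epsilon_n\to0$ with $\epsilon_nnb^3\sqrt\nu\to\infty$. By Lemma A.1, w.h.p. at least $c\epsilon_nnb\sqrt\nu$ irrelevant variables have $|Y_j|\le\epsilon_nb\sqrt\nu$, and hence $|\hat\beta_j|\le b/4$. Since $P(b/4)\le P_\infty-b^2/4$,
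$$L(\hat\beta)\le\|\varepsilon\|^2/n+2pP_\infty-c\epsilon_nnb^3\sqrt\nu<2pP_\infty-C$$
w.h.p. Now apply (5). ■

We turn to the lower bounds. Lemmas A.4–A.6 concern the case $\beta=0$. They use only the eigenvalue bounds on $U$, the inequalities $U_{jj}\le1$, the independence of $\varepsilon$ and $X$, the limit $\|\varepsilon\|^2/n\to\sigma^2$ in probability, and $\log n=o(nb^2)$.

Orthogonality of coefficient vectors now refers to the inner product $f'Ug$. Its norm $\|\cdot\|_U$ is equivalent to $\|\cdot\|$. The singular value decomposition, with random signs, gives $Xv_k=\tau_kg_k$. Here $(v_k)$ is a uniformly distributed $U$-orthonormal basis and $(g_k)$ is a uniformly distributed orthonormal frame in $\mathbb R^n$. These two frames and $\tau$ are independent. With $z_k=g_k'\varepsilon$, we have $\hat\beta=\sum_k(z_k/\tau_k)v_k$.

Let $D=D_n$ be an integer with $\nu+\log n=o(D)$. Consider $\theta^\circ=\sum_kc_kv_k$, where the $c_k$ are functions of $(\tau,z)$ and $c_k=z_k/\tau_k$ for $k>D$. Put
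$$R=\|\theta^\circ\|_U,\qquad u=\theta^\circ/R,\qquad\kappa=RD/n^{3/2}.$$
We call $\theta^\circ$ an *anchor* if
$$b/\kappa\to0\ \text{ and }\ \kappa^2D\to0\ \text{ in probability},\qquad\|X(\theta^\circ-\hat\beta)\|\le C\kappa D\ \text{ w.h.p.} \tag{A8}$$
These conditions imply $D=o(b^{-2})=o(n/\log n)$. We will find many stable solutions near any anchor.

Relabel the variables so that $|\theta_1^\circ|\le\dots\le|\theta_p^\circ|$. For a set $Z$ of indices, put
$$H(Z)=D+\sum_{i\in Z}i/D.$$
Then $|Z|\le H(Z)$ and
$$\sum_Ze^{-H(Z)}=e^{-D}\prod_i(1+e^{-i/D})\le1. \tag{A9}$$
Let $f^\perp$ be the projection of $f$ onto $u^\perp$. Let $\Pi$ project onto $\operatorname{span}(v_1,\dots,v_D)$, and put $\mathcal L=\{(\Pi f)^\perp:f\in\mathbb R^p\}$. By (A4), w.h.p.
$$\|f-\Pi f\|\le C\sqrt n\,\|Xf\|/D\qquad\text{for all }f. \tag{A10}$$

**Lemma A.4:** *Let $\theta^\circ$ be an anchor. Fix $K$ and a sufficiently large integer $A$. The following hold w.h.p., with $c$ and $C$ independent of $K$ and $A$.*

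*(i) $|\theta_i^\circ|\ge c\kappa i/D$ for all $i\ge D$, $\ |\theta^\circ_{AD}|\le CA\kappa$, and $\|\theta^\circ-\Pi\theta^\circ\|\ge c\sqrt{n/D}$.*

*(ii) For all $Z$ and $f$, $\ \|(f^\perp)_Z\|\le C\sqrt{H(Z)}\,\big(\|f^\perp\|/\sqrt n+\|Xf\|/D\big)$.*

*(iii) Every $\phi\in\mathcal L$ has $\operatorname{sign}(\theta_i^\circ)\phi_i\le-c\|\phi\|/\sqrt n$ for at least $cAD$ indices $i\le AD$.*

*(iv) Let $H(Z)\le KD$, and let $Z'$ be $Z$ with at most one index added. For each $w\in\mathbb R^{Z'}$ there is $f\in u^\perp$ with*
$$f_{Z'}=w,\qquad\|f\|\le C_K\sqrt{n/D}\,\|w\|,\qquad\|Xf\|\le C_K\sqrt D\,\|w\|.$$

**Proof:** (i) Write $u=Y/\|Y\|_U$ with $Y\sim N(0,U^{-1})$. Apply Lemma A.1 to the intervals $[-ci/n,ci/n]$ for each $i\ge D$, and to $[-CAD/n,CAD/n]$. This gives the first two claims. The third follows from (A4) and $\sum_{D<k\le2D}z_k^2=\sigma^2D\{1+o_p(1)\}$. We also note that $\|u\|_\infty\le C\sqrt{\log n/n}$ w.h.p.

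From now on, condition on $(\tau,z,u)$. The conditional law of $(v_k)$ is invariant under rotations that fix $u$.

(ii) Let $F_1$ have as columns the Gram–Schmidt basis of $\mathcal L$ obtained from $v_1^\perp,\dots,v_D^\perp$. Let $F_2$ have columns $Dv_k^\perp/(\sqrt n\,\tau_k)$ for $k>D$. By (A4), both matrices have operator norm at most $C$ and Frobenius norm at most $C\sqrt D$.

Let $F$ be either matrix, and fix a unit vector $w$ supported on $Z$. Rotational invariance and concentration on the sphere of $u^\perp$ give $\|F'w\|\le C\sqrt{H(Z)/n}$, except with probability $e^{-4H(Z)}$. Take a union bound over a $1/2$-net of $5^{|Z|}\le e^{2H(Z)}$ points, and then over $Z$ using (A9). W.h.p., for every $Z$, the rows of $F$ indexed by $Z$ form a matrix of operator norm at most $C\sqrt{H(Z)/n}$.

Finally, $f^\perp=F_1y_1+F_2y_2$, where $F_2y_2=(f-\Pi f)^\perp$ and $\|y_2\|\le\sqrt n\|Xf\|/D$. By (A10), $\|y_1\|\le C(\|f^\perp\|+\sqrt n\|Xf\|/D)$.

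(iii) For a fixed unit vector $y_1\in\mathbb R^D$, we can write $\phi=F_1y_1=Y^\perp/\|Y^\perp\|_U$ with a new $Y\sim N(0,U^{-1})$. By Lemma A.1, except with probability $4e^{-cAD}$, we have $\|Y\|_U\le2\sqrt n$ and at least $cAD$ indices $i\le AD$ have $\operatorname{sign}(\theta_i^\circ)Y_i\in[-3,-2]$. For these indices, (i) gives $|u_i|=o(n^{-1/2})$, so $|Y_i^\perp-Y_i|\le1$. Hence $\operatorname{sign}(\theta_i^\circ)\phi_i\le-1/(2\sqrt n)$.

For large $A$, this holds w.h.p. on a whole $(1/A)$-net of at most $(3A)^D$ vectors $y_1$. Since $H(\{1,\dots,AD\})\le2A^2D$, the operator bound in (ii) shows that changing $y_1$ by $1/A$ moves at most $CD$ of these coordinates by more than $1/(4\sqrt n)$. The claim follows for large $A$.

(iv) For an integer $A'$, the space $\mathcal F=\operatorname{span}(v_1,\dots,v_{A'D})\cap u^\perp$ is uniformly distributed in $u^\perp$ and has dimension at least $A'D-1$. The adjoint of the map $f\mapsto f_{Z'}$ on $\mathcal F$ sends $w$, padded with zeros, to the projection of $(U^{-1}w)^\perp$ onto $\mathcal F$. As $\|u_{Z'}\|=o(1)$,
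$$\|(U^{-1}w)^\perp\|_U^2=w'U^{-1}w-(w'u)^2\ge c\|w\|^2.$$
By concentration of random projections and a net argument, the adjoint has smallest singular value at least $c\sqrt{D/n}$, except with probability $\exp\{C(KD+1)-cA'D\}$. By (A9) there are at most $(n+1)e^{KD}$ sets $Z'$. Take $A'$ large in terms of $K$, and let $f\in\mathcal F$ be the solution of $f_{Z'}=w$ with minimal norm. The last bound follows from $\|Xf\|\le\tau_{A'D}\|f\|_U$. ■

**Lemma A.5:** *Let $\theta^\circ$ be an anchor and fix $K$. W.h.p., the following hold for every $\theta$ such that $f=\theta-\theta^\circ=\alpha\theta^\circ+f^\perp$ satisfies $\|Xf\|\le K\kappa D$.*

*(i) If $\theta_i\theta_i^\circ<0$ for at most $KD$ indices, then $|\alpha|\le C_K\kappa\sqrt D$ and $\|f^\perp\|\le C_K\kappa\sqrt n$.*

*(ii) If $|\alpha|\le1/2$ and $\|f^\perp\|\le K\kappa\sqrt n$, then $Z=\{i:\theta_i\theta_i^\circ\le0\}$ has $H(Z)\le C_KD$.*

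**Proof:** (i) Write $f^\perp=\phi+\psi$, with $\phi=(\Pi f)^\perp$ and $\psi=(f-\Pi f)^\perp$. By (A10), $\|f-\Pi f\|$ and $\|\psi\|$ are at most $C_K\kappa\sqrt n$. Choose $A$ with $cA>K+1$ in Lemma A.4(iii). By Lemma A.4(ii) applied to $f-\Pi f$, at most $D$ indices $i\le AD$ have $|\psi_i|>C_K\kappa$. So some $i\le AD$ satisfies all of
$$\theta_i\theta_i^\circ\ge0,\qquad|\psi_i|\le C_K\kappa,\qquad\operatorname{sign}(\theta_i^\circ)\phi_i\le-c\|\phi\|/\sqrt n .$$
Since $\theta_i=(1+\alpha)\theta_i^\circ+\phi_i+\psi_i$ and $|\theta_i^\circ|\le CA\kappa$, it follows that $\|f^\perp\|\le C_K(1+|\alpha|)\kappa\sqrt n$.

Now apply $I-\Pi$ to $\alpha\theta^\circ=f-f^\perp$. Lemma A.4(i) gives
$$c|\alpha|\sqrt{n/D}\le C_K(1+|\alpha|)\kappa\sqrt n .$$
Both claims follow because $\kappa\sqrt D\to0$.

(ii) On $Z$ we have $|\theta_i^\circ|\le2|f_i^\perp|$. Lemma A.4(i) and (ii) give
$$\sum_{i\in Z,\,i\ge D}(i/D)^2\le K'H(Z)$$
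for some $K'\ge1$ depending on $K$. Splitting the sum that defines $H(Z)$ at $i=2K'D$ gives $H(Z)\le D+4K'^2D+H(Z)/2$. ■

The construction minimises an auxiliary criterion with a small reward for zeros and a large charge for sign changes. That an $\ell_0$ term excludes small nonzero coefficients is a known idea (see Nikolova, 2013). The charge for sign changes keeps the minimiser near the anchor.

**Lemma A.6:** *Let $\theta^\circ$ be an anchor. W.h.p. there are at least $e^{cD}$ stable solutions $\theta$ that have between $cD$ and $CD$ zero coefficients and satisfy*
$$\|X(\theta-\hat\beta)\|\le C\kappa D,\qquad\|\theta-\theta^\circ\|\le C(\kappa\sqrt D+D/n)R .$$

**Proof:** Let $A_0$ be a large integer, to be fixed at the end. The constants $C$, $C_1$ and $C_2$ in this proof do not depend on it. Take any $Z_0\subset\{1,\dots,A_0D\}$ of size $m_0=\lfloor D/A_0^2\rfloor$. Then $H(Z_0)\le2D$, and $\|\theta^\circ_{Z_0}\|\le C\kappa\sqrt D$ by Lemma A.4(i).

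Lemma A.4(iv) gives a vector $\theta^\dagger=\theta^\circ+f$ that vanishes on $Z_0$, with $f\in u^\perp$, $\|f\|\le C\kappa\sqrt n$ and $\|Xf\|\le C\kappa D$. By Lemma A.5(ii), the signs of $\theta^\dagger$ and $\theta^\circ$ differ in at most $CD$ places.

Let $N(\theta)$ be the number of zeros of $\theta$. Let $V(\theta)$ be the number of $i$ with $\theta_i\ne0$ and $\operatorname{sign}(\theta_i)\ne\operatorname{sign}(\theta_i^\dagger)$. Define
$$J(\theta)=\|X(\theta-\hat\beta)\|^2+\tfrac14nb^2V(\theta).$$
The first term differs from the residual sum of squares by a constant. By (A8), $J(\theta^\dagger)\le C_1\kappa^2D^2$. The functions $V$ and $-N$ are lower semicontinuous, so $\mathcal K=\{J\le2C_1\kappa^2D^2\}$ is compact. On $\mathcal K$,
$$V(\theta)\le\frac{8C_1\kappa^2D^2}{nb^2}=o_p(D/\log n). \tag{A11}$$
Thus Lemma A.5(i), and then (ii), applies to every $\theta\in\mathcal K$. Such a $\theta$ satisfies the two inequalities of the present lemma, and its zero set $Z$ has $H(Z)\le C_2D$.

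Put $\mu=C_1\kappa^2D/(2C_2)$, so that $b^2D=o_p(\mu)$ and $\mu=o_p(1)$. Let $\theta$ minimise $J-\mu N$ over $\mathcal K$. Then
$$J(\theta)\le J(\theta^\dagger)+\mu C_2D\le\tfrac32C_1\kappa^2D^2 .$$
So any change of $\theta$ that raises $J$ by at most $\mu$ stays in $\mathcal K$. We check in three steps that $\theta$ is stable.

First, small changes of the nonzero coefficients do not alter $N$ or $V$. Hence $s_j(\theta)=0$ on the support.

Second, suppose that $\theta_j=0$ and $|s_j(\theta)|\ge b$. W.h.p. all columns of $X$ have squared length at most $2n$. Optimising over $\theta_j$ alone then lowers the residual sum of squares by at least $nb^2/2$. It raises the other terms of $J-\mu N$ by at most $nb^2/4+\mu$, a contradiction.

Third, suppose that $0<|\theta_j|\le ab$. Lemma A.4(iv) gives $f$ with $f_Z=0$, $f_j=1$ and $\|Xf\|^2\le CD$. Follow $\theta-t\theta_jf$ from $t=0$ until a further coefficient vanishes, which happens at some $t\le1$. By the first step, the residual sum of squares rises by at most $Cb^2D<\mu$. Meanwhile $V$ does not increase and $N$ rises by at least one. This is again a contradiction.

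It remains to count. By (A11), all but $o_p(D/\log n)$ elements of $Z_0$ are zeros of $\theta$. In particular $N(\theta)\ge m_0/2$. Since $N(\theta)\le C_2D$, a given $\theta$ can arise from at most $(eC_2D/m_0)^{m_0}e^{o_p(D)}$ sets $Z_0$. There are at least $(A_0D/m_0)^{m_0}$ such sets in all. With $A_0\ge e^2C_2$, we obtain at least $e^{m_0-o_p(D)}$ distinct solutions. ■

**Proof of Theorem 3.2:** The hypothesis is $\sqrt{n\nu}=o(b^{-2})$, so $p\sim n$. Suppose first that $\beta=0$. Choose $D$ and $\kappa_0$ with
$$\max\{\sqrt{n\nu},\ \delta_nb^{-2}\}\ll D\ll b^{-2},\qquad b\ll\kappa_0\ll D^{-1/2}.$$
Put $q=\lceil D^2/n\rceil$, so that $\nu\ll q\ll D$, and define
$$\theta^\circ=tv_1+\sum_{k>q}(z_k/\tau_k)v_k,\qquad t=\kappa_0n^{3/2}/D .$$
By (A4), $\sum_{k>q}z_k^2/\tau_k^2=O_p(n/q)=o_p(t^2)$. Hence $\kappa/\kappa_0\to1$ in probability. Also, w.h.p.,
$$\|X(\theta^\circ-\hat\beta)\|\le t\tau_q+\Big(\sum_{k\le q}z_k^2\Big)^{1/2}\le C\kappa_0D+O_p(D/\sqrt n)\le C\kappa D .$$
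So $\theta^\circ$ is an anchor, and Lemma A.6 gives the result.

For general $\beta$, write $X_2=X_1\Gamma+\tilde X$ with $\tilde X$ independent of $X_1$. Let $O$ be a Euclidean orthonormal basis of the orthogonal complement of the range of $X_1$. The reduced data $(O'X_2,O'y)=(O'\tilde X,O'\varepsilon)$ follow a null model that meets the requirements of Lemmas A.4–A.6. This model has $n-p_1\sim n$ rows and the same $\nu$. For each solution $\theta_{(2)}$ that Lemma A.6 provides for it, put
$$\theta_{(1)}=X_1^+(y-X_2\theta_{(2)}).$$
The residual of $(\theta_{(1)},\theta_{(2)})$ is $O$ times the reduced residual. So this vector is a stable solution of (2), provided all entries of $\theta_{(1)}$ exceed $ab$ in absolute value.

Condition on $X_1$, $\varepsilon$, $O'\tilde X$ and the anchor, which together determine the finite set of solutions $\theta_{(2)}$. The matrix $X_1^+\tilde X$ is still Gaussian. On an event of probability tending to one, each entry of $\theta_{(1)}$ is conditionally normal with variance at least $cR^2/n$. The proviso therefore fails with conditional probability at most
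$$\frac{Cp_1b\sqrt n}R=C\cdot\frac{p_1}{nb^2}\cdot\frac b\kappa\cdot b^2D=o_p(1).$$
By Markov's inequality, w.h.p. at least half of the reduced solutions extend to stable solutions of (2). ■

**Proof of Theorem 4.2:** The hypothesis is $n^2\nu b^6\to0$. So $p\sim n$, and we can choose $D$ with
$$nb\sqrt\nu\ll D\ll(n^2\nu)^{1/3}.$$
Then $\nu+\log n+p_1=o(D)$. In the reduced model of the preceding proof, let $\theta^\circ$ be the OLS estimator, which is the second block $\hat\beta_{(2)}$ of $\hat\beta$. By (A2), $R\sqrt{\nu/n}$ is bounded away from $0$ and $\infty$ in probability. Thus $\kappa$ has order $D/(n\sqrt\nu)$, and (A8) holds.

Lemma A.6 and the extension step give a stable solution $\theta$ with between $cD$ and $CD$ zeros. Since $\|X_1^+X_2\|_{\rm op}=O_p(1)$, it satisfies
$$\|\theta-\hat\beta\|=o_p(R)=o_p(\|\hat\beta-\beta\|).$$

Before relabelling and given $(\tau,z)$, each coordinate of $\theta^\circ$ has density at most $C\sqrt n/R$. The number of OLS coefficients in $[-ab,ab]$ is therefore at most $p_1+O_p(bD/\kappa)=o_p(D)$. For both $\theta$ and $\hat\beta$, the full and reduced residual sums of squares agree. Hence, w.h.p.,
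$$L(\theta)-L(\hat\beta)\le\frac{C\kappa^2D^2}n-2P_\infty\{cD-o_p(D)\}<0,$$
because $\kappa^2D\to0$ in probability, $P_\infty\ge b^2/2$ and $nb^2\to\infty$. ■
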